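\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}_2(\mathbb{R}^n)}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\wt}{\widetilde}
\newcommand{\dn}[1]{\frac{d #1}{d\nu}}
\newcommand{\kz}{\mathsf{z}}
\newcommand{\kw}{\mathsf{w}}
\allowdisplaybreaks[2]

\title{Displacement Monotone Mean Field Games with Nonlinear Degenerate Diffusions and Their Master Equations}
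\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean field games whose diffusion coefficient $\sigma$ is a nonlinear, possibly degenerate and unbounded function of the state. The dynamics do not depend on the distribution, only the drift is controlled, and there is no common noise. Let the drift be affine, let the costs be displacement monotone, strongly so in the control, and let the data satisfy suitable bounds on derivatives up to order three. We prove that the master equation has a unique classical solution on any time horizon if $\Tr[\sigma\sigma^\top(s,x)M^{-1}]$ is jointly convex in $x$ and the positive definite matrix $M$. In dimension one this means that $|\sigma|$ is convex. The result extends the global theorem of Bensoussan, Huang, Tang and Yam, in which $\sigma$ is affine. The condition is sharp: for a drift $b_*(s,x)+v$, classical solutions with a Lipschitz spatial gradient and the usual growth exist for all such costs and all terminal times if and only if $b_*$ is affine and the condition holds. Diffusions that violate the condition are still covered when the running cost has an explicit margin of monotonicity.
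\end{abstract}

\section{Introduction}\label{sec:intro}

The theory of mean field games (MFGs), founded by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describes equilibria of a large population of players who interact through their distribution. The equilibrium value solves the master equation. For short horizons this equation is classically solvable in great generality; see Mou--Zhang--Zhou \cite{MZZ2}. Long horizons usually call for a monotonicity condition. For Lasry--Lions monotonicity, see Cardaliaguet--Delarue--Lasry--Lions \cite{CDLL}, Carmona--Delarue \cite{CD}, Chassagneux--Crisan--Delarue \cite{CCD} and, with volatility control, Mou--Zhang--Zhou \cite{MZZ1}. For displacement monotonicity, see Ahuja \cite{Ah}, Ahuja--Ren--Yang \cite{ARY}, Gangbo--M\'esz\'aros--Mou--Zhang \cite{GMMZ}, Bansil--M\'esz\'aros--Mou \cite{BMM} and, for games of controls, Jackson--M\'esz\'aros \cite{JM} and Liu--Liu--Mou--Sun \cite{LLMS}. Displacement monotonicity needs no ellipticity. However, in all the global results of this second kind that we know of, the diffusion coefficient is constant or affine in the state.

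In this paper we determine which state-dependent diffusions the displacement monotone theory can accommodate. Let $(\Omega,\F,\{\F_s\},\mathbb{P})$ satisfy the usual conditions, let $\F_0$ be atomless, and let $B$ be an $n_0$-dimensional $\{\F_s\}$-Brownian motion. Given $(t,\mu)\in[0,T]\times\PP$ and $\xi\in L^2_{\F_t}$ with law $\mu$, the MFG is to find a control $v^*$ and a flow of measures $m$ such that
\begin{equation}\label{MFG}
\left\{
\begin{aligned}
&v^*\text{ minimizes }J_{t\xi}(v;m):=\E\Big[\int_t^T f(s,X^v_s,m_s,v_s)\,ds+g(X^v_T,m_T)\Big],\\
&X^v_s=\xi+\int_t^s b(r,X^v_r,v_r)\,dr+\int_t^s\sigma(r,X^v_r)\,dB_r,\\
&m_s=\law(X^{v^*}_s),\qquad s\in[t,T].
\end{aligned}\right.
\end{equation}
Controls are $\R^d$-valued, progressively measurable and square integrable. We call $m$ an equilibrium flow from $(t,\mu)$. When it is unique, we denote it by $m^{t,\mu}$ and define the value functional
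\begin{equation}\label{value}
V(t,x,\mu):=\inf_v J_{tx}(v;m^{t,\mu}).
\end{equation}
With $a:=\sigma\sigma^\top$ and $H(s,x,\mu,p):=\inf_{v}\{p^\top b(s,x,v)+f(s,x,\mu,v)\}$, the master equation is
\begin{equation}\label{master}
\left\{
\begin{aligned}
&\partial_tV(t,x,\mu)+\tfrac12\Tr\big[a(t,x)D_x^2V(t,x,\mu)\big]+H\big(t,x,\mu,D_xV(t,x,\mu)\big)\\
&\quad+\int_{\R^n}\Big\{D_pH\big(t,y,\mu,D_xV(t,y,\mu)\big)^\top D_y\dn{V}(t,x,\mu)(y)\\
&\qquad\qquad\qquad+\tfrac12\Tr\Big[a(t,y)D_y^2\dn{V}(t,x,\mu)(y)\Big]\Big\}\mu(dy)=0,\\
&V(T,x,\mu)=g(x,\mu).
\end{aligned}\right.
\end{equation}

Our starting point is the work of Bensoussan, Huang, Tang and Yam \cite{BHTY}. Their Theorem 6.1 gives a unique classical solution of \eqref{master} on any horizon when $b$ and $\sigma$ are affine and independent of the distribution, and the costs are convex with a small mean field effect. In \cite{BHTY2} they solve the game under more general monotonicity conditions. In \cite{BHTY3} they solve the master equation for nonlinear drifts and distribution-dependent dynamics, provided that the convexity of the costs dominates these effects. The diffusion is affine in $x$ in all three papers. We replace this requirement by the condition that, for each $s$,
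\begin{equation}\label{C}
(x,M)\longmapsto\Tr\big[a(s,x)M^{-1}\big]\quad\text{is convex on }\R^n\times\mathbb{S}^n_{++},
\end{equation}
where $\mathbb{S}^n_{++}$ is the cone of positive definite symmetric matrices. It holds, for example, if every column of $\sigma$ is either affine or a fixed vector multiplied by a nonnegative convex function. Under the regularity assumptions of Section~\ref{sec:control}, and with the notion of classical solution used in \cite{BHTY}, we prove the following.
\begin{enumerate}
\item If $b$ is affine and \eqref{C} holds, then \eqref{master} has a unique classical solution for every $T$ and all displacement monotone costs that are strongly monotone in the control (Theorem~\ref{thm:main}).
\item If \eqref{C} fails, the same conclusion holds when the running cost has an explicit margin of monotonicity in the state. When the control enters the drift as $+v$, a quadratic confinement of strength independent of $T$ provides this margin (Example~\ref{ex:margin}).
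\item For drifts $b_*(s,x)+v$, classical solvability for all the costs in item 1 and all terminal times is \emph{equivalent} to $b_*$ being affine together with \eqref{C} (Theorem~\ref{thm:sharp}).
\end{enumerate}
Thus, for this class of costs, the affine drift of \cite{BHTY} is necessary and the affine diffusion is not. Item 3 also shows that the theory for constant diffusions extends to no time-independent, bounded, nonconstant $a$ in our regularity class, even a uniformly elliptic one, unless the costs are further restricted. We do not treat distribution-dependent dynamics. Our results therefore contain neither \cite{BHTY3} nor the local assertion of \cite[Theorem 6.1]{BHTY}, in which the convexity in the control is large depending on $T$.

Condition \eqref{C} is of the type introduced by Alvarez, Lasry and Lions \cite{ALL} to obtain convex solutions of elliptic equations. Parabolic operators that preserve convexity were characterized by Janson--Tysk \cite{JT} and Lions--Musiela \cite{LM}. That property does not suffice here: in dimension one every regular driftless diffusion has it, whereas \eqref{C} asks that $|\sigma|$ be convex. Convex volatilities also occur in the work of Liu--Pag\`es \cite{LP} on convex ordering of McKean--Vlasov equations.

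For nonlinear $\sigma$, the linearized forward-backward system of \cite{BHTY} acquires a term involving $D^2\sigma$, which in general has no sign, even under \eqref{C}. But the game depends on $\sigma$ only through $a$, so the Brownian motion may be rotated when the state is perturbed. This freedom is part of Krylov's method of quasiderivatives \cite{Kr2,Zh}. By a minimax argument we find one rotation for which the extra term has the right sign against all convex functions at once. It yields the convexity of the value function and a coercivity estimate for the linearized equilibrium equation. We then construct equilibria by backward induction in time, as in \cite{CCD,GMMZ}, and differentiate in the measure by linearization, as in \cite{CDLL}. For the converse we build a potential game whose potential reduces to a function of one variable with two global minima.

Section~\ref{sec:control} lists the assumptions and solves the control problem for a given flow. Section~\ref{sec:flow} treats the dependence on the flow and contains the coercivity estimate. Section~\ref{sec:MFG} solves the game, Section~\ref{sec:V} gives the regularity of $V$, and Section~\ref{sec:master} contains the two main theorems and examples. The proofs are in Appendices~\ref{app:control}--\ref{app:master}.

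\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, $\|A\|$ for the operator norm, and $Ae^{\otimes2}:=e^\top Ae$. Gradients are columns, and $D\Phi$ is the Jacobian matrix when $\Phi$ is vector-valued. The symbols $\partial_e,\partial_e^2$ denote derivatives in $x$ in the direction $e$, and $\nabla:=D_{(x,v)}$. The columns of $\sigma$ are $\sigma^1,\dots,\sigma^{n_0}$, and
\[
\A^\beta\phi:=\tfrac12\Tr(aD^2\phi)+\beta^\top D\phi .
\]
A tilde marks an independent copy of a random variable, and $\wt\E$ integrates over that copy.

The space $\PP$ carries the Wasserstein metric $W_2$, and $|\mu|_2:=W_2(\mu,\delta_0)$. The space of flows is $\M:=C([0,T];\PP)$, with $\mathbf d(m,m'):=\sup_sW_2(m_s,m_s')$ and $|m|_\M:=\sup_s|m_s|_2$. State processes and flows starting at time $t$ are taken to be constant on $[0,t]$.

The linear functional derivative of a continuous $k:\PP\to\R$ is a jointly continuous function $\dn{k}(\mu)(y)$, of at most quadratic growth in $y$ locally uniformly in $\mu$, such that
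\[
\lim_{\epsilon\downarrow0}\frac{k(\mu+\epsilon(\mu'-\mu))-k(\mu)}{\epsilon}=\int\dn{k}(\mu)(y)\,(\mu'-\mu)(dy)\qquad\text{for all }\mu,\mu'.
\]
We normalize it to vanish at $y=0$.

\section{The control problem for a given flow}\label{sec:control}

We use the following assumptions, in which $L$ is a constant.

\medskip\noindent\textbf{(H1)} (i) $b(s,x,v)=b_0(s)+b_1(s)x+b_2(s)v$, with $b_0,b_1,b_2$ continuous and bounded by $L$.

(ii) The function $\sigma$ and its $x$-derivatives up to order three are jointly continuous, and for each $j$,
\[
|\sigma^j(s,0)|+|D\sigma^j|+(1+|\sigma^j|)\big(|D^2\sigma^j|+|D^3\sigma^j|\big)\le L .
\]

\noindent\textbf{(H2)} The functions $\nabla^if$ $(0\le i\le3)$ and $D_y^i\dn{f}$, $\nabla D_y^i\dn{f}$ $(0\le i\le2)$ exist and are jointly continuous. For $i=1,2$,
\begin{gather}
|f(s,0,\delta_0,0)|,\ |\nabla f(s,0,\delta_0,0)|,\ |\nabla^2f|,\ |\nabla^3f|,\ \Big|\nabla D_y^i\dn{f}\Big|\le L,\notag\\
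\Big|D_y^i\dn{f}(s,x,\mu,v)(y)\Big|\le L(1+|x|+|v|+|\mu|_2).\label{H2growth}
\end{gather}
The function $g$ satisfies the same conditions without the variables $s$ and $v$.

\medskip\noindent\textbf{(H3)} There are $\lambda>0$ and $\gamma\ge0$ such that, for all $s$ and all square-integrable random vectors $\xi,\xi',v,v'$,
\begin{gather*}
\E\Big[\big(\nabla f(s,\xi',\law(\xi'),v')-\nabla f(s,\xi,\law(\xi),v)\big)^\top\binom{\xi'-\xi}{v'-v}\Big]\ge\gamma\E|\xi'-\xi|^2+\lambda\E|v'-v|^2,\\
\E\big[\big(D_xg(\xi',\law(\xi'))-D_xg(\xi,\law(\xi))\big)^\top(\xi'-\xi)\big]\ge0 .
\end{gather*}

\noindent\textbf{(H4)} Condition \eqref{C} holds for every $s\in[0,T]$.

\medskip
We also allow \eqref{C} to fail by an amount that the margin $\gamma$ can absorb. For $e\in\R^n$, $M\in\mathbb{S}^n_{++}$ and symmetric $N$, put $A=M^{-1}$ and $S=-ANA$. Then
\begin{equation}\label{Q}
\begin{aligned}
\mathcal Q(s,x;e,A,S)&:=\frac12\frac{d^2}{d\theta^2}\Big|_{\theta=0}\Tr\big[a(s,x+\theta e)(M+\theta N)^{-1}\big]\\
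&=\tfrac12\Tr(A\,\partial_e^2a)+\Tr(S\,\partial_ea)+\Tr(aSA^{-1}S)\\
&=\sum_j(\sigma^j)^\top A\,\partial_e^2\sigma^j+\big|A^{1/2}\partial_e\sigma+A^{-1/2}S\sigma\big|^2 .
\end{aligned}
\end{equation}
Let $\kappa$ be the least nonnegative number such that $\mathcal Q\ge-\kappa\|A\||e|^2$ for all arguments. Thus (H4) says that $\kappa=0$. By the last line of \eqref{Q}, we always have
\[
\kappa\le\kappa_0:=\sup_{s,\,x,\,|e|=1}\sum_j|\sigma^j||\partial_e^2\sigma^j|\le n_0L .
\]
Choose $\Theta\in\R^{d\times n}$, $\omega\in\R$ and $\Lambda_f,\Lambda_g\ge0$ such that, for all arguments and all unit vectors $e$,
\begin{equation}\label{Theta}
2e^\top(b_1+b_2\Theta)e+|\partial_e\sigma|^2+\kappa_0\le-\omega,\qquad
\nabla^2f\,(e,\Theta e)^{\otimes2}\le\Lambda_f,\qquad D_x^2g\,e^{\otimes2}\le\Lambda_g .
\end{equation}
This is always possible, for instance with $\Theta=0$. Let $\Lambda\ge0$ solve $-\Lambda'=\Lambda_f-\omega\Lambda$ on $[0,T]$ with $\Lambda(T)=\Lambda_g$. If $\omega>0$, then $\Lambda\le\max\{\Lambda_g,\Lambda_f/\omega\}$ for every horizon.

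\medskip\noindent\textbf{(H4$'$)} For some choice in \eqref{Theta}, $\kappa\Lambda(s)\le\gamma$ on $[0,T]$.

\medskip
Clearly (H4) implies (H4$'$), even with $\gamma=0$. \emph{In Sections~\ref{sec:control}--\ref{sec:V} we assume (H1)--(H3) and (H4$'$).} Unless stated otherwise, $C$ denotes a constant depending only on the dimensions, $L$, $T$, $\lambda$ and $\max\Lambda$.

\begin{remark}\label{rem:compare}
Affine diffusions satisfy (H1)(ii) and, by \eqref{Q}, (H4). The small mean field effect condition (A3$'$) of \cite{BHTY} implies (H3) with $\lambda=\lambda_v$ and $\gamma=0$, as computed in \cite[Appendix A.2]{BHTY}. Assumption (H2) follows from (A2$'$) and (A4) of \cite{BHTY}, except for the continuity of $D_y^i\dn{f}$, $D_y^i\dn{g}$ and the bound \eqref{H2growth}. These are not listed there. However, \cite[Theorem 5.2]{BHTY} uses these derivatives, and its estimate for $V$ at $t=T$ is \eqref{H2growth} for $g$. Given the rest of (H2), they restrict only $f(s,0,\mu,0)$ and $g(0,\mu)$, which do not influence the equilibrium.
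\end{remark}

Differentiating (H3) in a square-integrable direction $(\eta,\chi)$ gives
\begin{equation}\label{mono}
\begin{aligned}
\E\Big[\nabla^2f\,(\eta,\chi)^{\otimes2}+\binom{\eta}{\chi}^{\!\top}\wt\E\Big[\nabla D_y\dn{f}(\wt\xi)\,\wt\eta\Big]\Big]&\ge\gamma\E|\eta|^2+\lambda\E|\chi|^2,\\
\E\Big[D_x^2g\,\eta^{\otimes2}+\eta^\top\wt\E\Big[D_xD_y\dn{g}(\wt\xi)\,\wt\eta\Big]\Big]&\ge0,
\end{aligned}
\end{equation}
where the coefficients are evaluated at $(s,\xi,\law(\xi),v)$. As in \cite{GMMZ}, this implies pointwise convexity. Let $(\xi,v,\eta,\chi)$ be constant on an event of probability $\epsilon$. On its complement let $\xi$ have law $\mu$ and let $(\eta,\chi)=0$. The terms with $\wt\E$ are $O(\epsilon^2)$. Dividing by $\epsilon$ and letting $\epsilon\to0$, we get
\begin{equation}\label{convex}
\nabla^2f\ge\operatorname{diag}(\gamma I,\lambda I),\qquad D_x^2g\ge0 .
\end{equation}
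Hence the infimum defining $H$ is attained at the unique root $\hv(s,x,\mu,p)$ of $b_2^\top p+D_vf=0$. The implicit function theorem gives, with $b$ and $f$ evaluated at $v=\hv$,
\begin{equation}\label{hv}
\begin{gathered}
D_v^2f\,D_p\hv=-b_2^\top,\qquad D_v^2f\,\dn{\hv}=-D_v\dn{f},\\
D_pH=b,\qquad D_xH=b_1^\top p+D_xf,\qquad\dn{H}=\dn{f}.
\end{gathered}
\end{equation}
It also shows that the $(x,p)$-derivatives of $\hv$ of orders one and two, and hence those of $H$ of orders two and three, are continuous and bounded by $C$.

For $m\in\M$, the Bellman equation is
\begin{equation}\label{HJB}
\partial_su+\tfrac12\Tr(aD^2u)+H(s,x,m_s,Du)=0,\qquad u(T,\cdot)=g(\cdot,m_T).
\end{equation}
Let $u\in C^{1,2}([t,T]\times\R^n)$ be a solution with bounded Hessian, and put
\[
\alpha(s,x):=\hv(s,x,m_s,Du(s,x)),\qquad\beta(s,x):=b(s,x,\alpha(s,x)).
\]
It\^o's formula gives the verification identity
\begin{equation}\label{verif}
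J_{t\xi}(v;m)-\E u(t,\xi)=\E\int_t^T\Delta(s,X_s^v,v_s)\,ds,
\end{equation}
where $\Delta(s,x,v):=b(s,x,v)^\top Du+f(s,x,m_s,v)-H(s,x,m_s,Du)\ge\frac\lambda2|v-\alpha(s,x)|^2$. So $u$ is the value function, and the Lipschitz feedback $\alpha$ gives the only optimal control. In particular, $u$ is unique and $u(s,\cdot)$ depends only on $m|_{[s,T]}$.

We call a $C^{1,2}$ solution \emph{regular} if $D^2u$ and $D^3u$ are bounded and jointly continuous. In that case $\alpha$ and $\beta$ have bounded continuous $x$-derivatives of orders one and two.

\subsection{Rotated Jacobian flows}

The usual Jacobian flow $\eta$ has diffusion coefficient $\partial_\eta\sigma$. We shall replace it by another solution $\tau$ of $\tau\sigma^\top+\sigma\tau^\top=\partial_\eta a$. The next lemma is where the convexity condition enters.

\begin{lemma}\label{lem:rot}
For each $\delta\in(0,1]$ there is a Borel map $\tau^\delta(s,x,e)\in\R^{n\times n_0}$, locally Lipschitz in $e$ uniformly in $(s,x)$, such that $|\tau^\delta|\le C(|e|+\delta)$ and
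\begin{gather}
\tau^\delta\sigma^\top+\sigma(\tau^\delta)^\top=\partial_ea,\label{rot1}\\
\Tr\Big[A\Big(\tau^\delta(\tau^\delta)^\top-\tfrac12\partial_e^2a\Big)\Big]\le\|A\|\big(\kappa|e|^2+C\delta^2\big)\quad\text{for every symmetric }A\ge0 .\label{rot2}
\end{gather}
\end{lemma}

The following identities hold for any choice of $\tau$.

\begin{lemma}\label{lem:var}
Let $u$ be a regular solution of \eqref{HJB} on $[t,T]$. Let $dX=\beta(s,X)ds+\sigma(s,X)dB$ with $X_t\in L^2_{\F_t}$, and let $P_{r,s}$ be the transition operators of this equation. Suppose that $\chi,\tau$ are progressively measurable and square integrable, $\eta_t$ is deterministic, and
\[
d\eta_s=(b_1\eta_s+b_2\chi_s)\,ds+\tau_s\,dB_s,\qquad\tau_s\sigma^\top+\sigma\tau_s^\top=\partial_{\eta_s}a .
\]
Put $\zeta_s:=\chi_s-D\alpha\,\eta_s$ and $R_s:=\tau_s\tau_s^\top-\frac12\partial^2_{\eta_s}a$. Here and below, coefficients are evaluated along $(s,X_s,m_s,\alpha(s,X_s))$. Then, for every $\phi\in C^1$ with bounded gradient,
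\begin{equation}\label{var1}
\E\big[D\phi(X_s)^\top\eta_s\big]=\E\Big[DP_{t,s}\phi(X_t)^\top\eta_t+\int_t^sDP_{r,s}\phi(X_r)^\top b_2\zeta_r\,dr\Big].
\end{equation}
Moreover,
\begin{equation}\label{var2}
\E\Big[D^2u(t,X_t)\eta_t^{\otimes2}+\int_t^TD_v^2f\,\zeta_s^{\otimes2}ds\Big]
=\E\Big[D_x^2g\,\eta_T^{\otimes2}+\int_t^T\Big(\nabla^2f\,(\eta_s,\chi_s)^{\otimes2}-\Tr(D^2u\,R_s)\Big)ds\Big].
\end{equation}
\end{lemma}

\subsection{Well-posedness of the Bellman equation}

\begin{theorem}\label{thm:HJB}
For every $m\in\M$, equation \eqref{HJB} has a unique regular solution $u^m$ on $[0,T]$. It satisfies
\begin{gather*}
0\le D^2u^m(s,x)\le\Lambda(s)I,\qquad|D^3u^m|\le C,\\
|Du^m(s,x)|\le C(1+|x|+|m|_\M),\qquad|u^m(s,x)|\le C(1+|x|^2+|m|_\M^2).
\end{gather*}
For $0\le i\le3$, the map $(s,x,m)\mapsto D^iu^m(s,x)$ is continuous.
\end{theorem}

We write $\alpha^m$, $\beta^m$ and $P^m_{r,s}$ for the corresponding feedback, drift and transition operators, and $X^{t,\xi,m}$ for the optimal state started from $(t,\xi)$. By \eqref{verif}, $m$ is an equilibrium flow from $(t,\law(\xi))$ if and only if $m_s=\law(X_s^{t,\xi,m})$ for all $s$. The three results of this section are proved in Appendix~\ref{app:control}.

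\section{Dependence on the distribution flow}\label{sec:flow}

Fix $m,m'\in\M$. Put $z:=u^{m'}-u^m$ and $w:=\alpha^{m'}-\alpha^m$. With $m^\theta:=m+\theta(m'-m)$, define
\begin{align*}
\bar\beta(s,x)&:=\int_0^1D_pH(s,x,m'_s,Du^m+\theta Dz)\,d\theta,&
\bar v_p(s,x)&:=\int_0^1D_p\hv(s,x,m'_s,Du^m+\theta Dz)\,d\theta,\\
\bar h(s,x,y)&:=\int_0^1\dn{H}(s,x,m_s^\theta,Du^m)(y)\,d\theta,&
\bar v_\nu(s,x,y)&:=\int_0^1\dn{\hv}(s,x,m_s^\theta,Du^m)(y)\,d\theta .
\end{align*}
To treat the two costs together, we redefine $\bar h(T,x,y):=\int_0^1\dn{g}(x,m_T^\theta)(y)\,d\theta$ and use the measure $\varsigma(ds):=ds+\delta_T(ds)$. Let $\bar P_{r,s}$ be the transition operators generated by $\A^{\bar\beta}$. Define
\begin{equation}\label{kernels}
\begin{aligned}
\kz(r,x;t,y)&:=\int_{[r\vee t,T]}\big[(\bar P_{r,s}\otimes P^{m'}_{t,s})\bar h(s,\cdot,\cdot)\big](x,y)\,\varsigma(ds),\\
\kw(r,x;t,y)&:=\bar v_p(r,x)D_x\kz(r,x;t,y)+\mathbf 1_{\{r\ge t\}}\big[P^{m'}_{t,r}\bar v_\nu(r,x,\cdot)\big](y),
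\end{aligned}
\end{equation}
where $\bar P$ acts on $x$ and $P^{m'}$ acts on $y$. These kernels give the response of the value and of the feedback at $(r,x)$ to mass placed at $(t,y)$.

\begin{lemma}\label{lem:kernel}
\textup{(i)} $|Dz(r,x)|+|w(r,x)|\le C\sup_{r\le s\le T}W_2(m_s,m_s')$.

\textup{(ii)} For $0\le i\le2$, $D_y^i\kz$ is continuous in $(r,x,t,y,m,m')$, and so is $D_y^i\kw$ on $\{r\ne t\}$. For $i=1,2$,
\[
|\kw|\le C(1+|y|+|m'|_\M),\qquad|D_y^i\kw|\le C,\qquad|D_y^i\kz|\le C(1+|x|+|m|_\M+|m'|_\M).
\]

\textup{(iii)} Let $m,m'$ be equilibrium flows from $(t,\mu)$ and $(t,\mu')$, and let $X=X^{t,\xi,m}$ with $\law(\xi)=\mu$. Then, for $r\ge t$,
\begin{align}
z(r,x)&=\int\kz(r,x;t,y)(\mu'-\mu)(dy)+\E\int_t^TD_y\kz(r,x;s,X_s)^\top b_2(s)w(s,X_s)\,ds,\label{respz}\\
w(r,x)&=\int\kw(r,x;t,y)(\mu'-\mu)(dy)+\E\int_t^TD_y\kw(r,x;s,X_s)\,b_2(s)w(s,X_s)\,ds.\label{respw}
\end{align}
\end{lemma}

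Equation \eqref{respw} is a linear integral equation for $w(s,X_s)$. Let $\HH$ be the Hilbert space of square-integrable progressively measurable $\R^d$-valued processes on $[0,T]$. For $(t,\xi,m,m')\in[0,T]\times L^2_{\F_0}\times\M^2$ and $X=X^{t,\xi,m}$, define $\K=\K(t,\xi,m,m')$ on $\HH$ by
\[
(\K\zeta)_r:=\mathbf 1_{\{r\ge t\}}\,\wt\E\int_t^TD_y\kw(r,X_r;s,\wt X_s)\,b_2(s)\wt\zeta_s\,ds .
\]

\begin{theorem}\label{thm:coercive}
The operator $\K$ depends continuously on $(t,\xi,m,m')$ in the operator norm. If $m'=m$ is an equilibrium flow from $(t,\law(\xi))$, then
\begin{equation}\label{coercive}
\E\int_t^T\zeta_s^\top D_v^2f\big(s,X_s,m_s,\alpha^m(s,X_s)\big)(\zeta-\K\zeta)_s\,ds\ge\frac1C\,\E\int_t^T|\zeta_s|^2ds,\qquad\zeta\in\HH .
\end{equation}
In that case $I-\K$ is invertible and $\|(I-\K)^{-1}\|\le C$.
\end{theorem}

The proofs are in Appendix~\ref{app:flow}.

\section{Well-posedness of the mean field game}\label{sec:MFG}

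Theorem~\ref{thm:coercive} compares only nearby equilibria. Its constant is independent of $(t,\mu)$, however, and this is enough for a global result, proved in Appendix~\ref{app:MFG}.

\begin{theorem}\label{thm:MFG}
For every $t\in[0,T]$ and $\xi\in L^2_{\F_t}$, MFG \eqref{MFG} has a unique solution. Its flow $m^{t,\mu}$ depends on $\xi$ only through $\mu=\law(\xi)$. The map $(t,\mu)\mapsto m^{t,\mu}\in\M$ is continuous, and
\begin{gather}
\mathbf d(m^{t,\mu},m^{t,\mu'})\le CW_2(\mu,\mu'),\qquad|m^{t,\mu}|_\M\le C(1+|\mu|_2),\label{lipm}\\
m_s^{t,\mu}=m_s^{r,\,m_r^{t,\mu}}\qquad(t\le r\le s\le T).\label{flowprop}
\end{gather}
\end{theorem}

\section{Regularity of the value functional}\label{sec:V}

The functional \eqref{value} is now well defined, and $V(t,x,\mu)=u^{m^{t,\mu}}(t,x)$. We consider the state, the measure and the time variable in turn. The proofs are in Appendix~\ref{app:V}.

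\begin{theorem}\label{thm:Vx}
The functions $D_x^iV$, $0\le i\le3$, are jointly continuous, and $0\le D_x^2V\le\Lambda(t)I$. Moreover,
\begin{equation}\label{boundx}
\begin{gathered}
|V(t,x,\mu)|\le C(1+|x|^2+|\mu|_2^2),\qquad|D_xV(t,x,\mu)|\le C(1+|x|+|\mu|_2),\\
|D_xV(t,x',\mu')-D_xV(t,x,\mu)|\le C\big(|x'-x|+W_2(\mu,\mu')\big).
\end{gathered}
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:Vmu}
The functional $V$ has a linear functional derivative in $\mu$. The derivatives $D_y\dn{V}$ and $D_y^2\dn{V}$ exist, are continuous in $(t,x,\mu,y)$, and satisfy
\begin{equation}\label{boundmu}
\Big|D_y\dn{V}(t,x,\mu)(y)\Big|+\Big|D_y^2\dn{V}(t,x,\mu)(y)\Big|\le C(1+|x|+|\mu|_2).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:Vt}
The derivative $\partial_tV$ exists and is jointly continuous, and $V$ satisfies \eqref{master}.
\end{theorem}

\section{Master equation}\label{sec:master}

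We use the solution class of \cite[Theorem 6.1]{BHTY}. A \emph{classical solution} is a continuous functional $U$ such that $\partial_tU$, $D_xU$, $D_x^2U$, $D_y\dn{U}$ and $D_y^2\dn{U}$ exist and are jointly continuous, the bounds \eqref{boundx} and \eqref{boundmu} hold with some constant, and \eqref{master} holds pointwise.

\begin{theorem}\label{thm:main}
Let $T>0$ be arbitrary. Assume \textup{(H1)--(H3)}, and either \textup{(H4)} or the weaker condition \textup{(H4$'$)}. Then $V$ is the unique classical solution of the master equation \eqref{master}.
\end{theorem}

With (H2) understood as in Remark~\ref{rem:compare}, the global assertion of \cite[Theorem 6.1]{BHTY} is the special case of an affine $\sigma$ and costs with a small mean field effect. The next theorem shows that, if no margin is required, neither (H4) nor the affine dependence of the drift on $x$ can be weakened.

\begin{theorem}\label{thm:sharp}
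Let $d=n$ and $b(s,x,v)=b_*(s,x)+v$, where $b_*$ is continuous and Lipschitz in $x$ uniformly in $s$. Let $\sigma$ satisfy \textup{(H1)(ii)}. The following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] For every $T'\in(0,T]$ and all costs satisfying \textup{(H2)} and \textup{(H3)} on $[0,T']$ with some constants, the master equation with terminal time $T'$ has a classical solution.
\item[\textup{(b)}] For every $s\in[0,T]$, the map $b_*(s,\cdot)$ is affine and \eqref{C} holds.
\end{enumerate}
More precisely, if \textup{(b)} fails at $s=T'>0$, then there are such costs, with $f$ depending only on $(s,v)$, for which the equation with terminal time $T'$ has no classical solution.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:master}.

\begin{example}[Convex volatilities]
We have $\Tr(aM^{-1})=\sum_j(\sigma^j)^\top M^{-1}\sigma^j$, and $(y,M)\mapsto y^\top M^{-1}y$ is convex. The $j$th term is therefore convex if $\sigma^j$ is affine. It is also convex if $\sigma^j=\phi_j(s,x)e_j(s)$ with $e_j(s)\in\R^n$ and $\phi_j\ge0$ convex in $x$, because $r^2e_j^\top M^{-1}e_j$ is jointly convex in $(r,M)$ and nondecreasing in $r\ge0$. The functions $\log(1+\exp x_1)$ and $\sqrt{1+|x|^2}-1$ are choices of $\phi_j$ compatible with (H1)(ii). They give matrices $a$ that are not polynomial in $x$, and so do not come from any affine $\sigma$.

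For $n=1$, condition \eqref{C} is equivalent to the convexity of $|\sigma(s,\cdot)|$. Sufficiency follows as above. For necessity, $2|\sigma|=\inf_{M>0}(|\sigma|^2/M+M)$ is a partial infimum of a convex function.
\end{example}

\begin{example}[Bounded volatilities]
Let $b=v$, and let $\sigma=\sigma(x)$ satisfy (H1)(ii) with $a$ bounded and nonconstant, for instance $\sigma(x)=2+\sin x$. A bounded convex function on $\R^n$ is constant, so \eqref{C} fails. By Theorem~\ref{thm:sharp}, for every $T>0$ there are costs satisfying (H2) and (H3) for which \eqref{master} has no classical solution.
\end{example}

\begin{example}[Arbitrary volatilities with confinement]\label{ex:margin}
Let $d=n$ and $b_2=I$, and let $(b,\sigma,f_0,g)$ satisfy (H1)--(H3) with constant $L$. Put $f=f_0+\frac\gamma2|x|^2$, where
\[
\sqrt\gamma\ge\max\big\{1,\ 2L+n_0L^2+n_0L,\ (1+2L)\kappa\big\}.
\]
Then \eqref{Theta} holds with $\Theta=-\sqrt\gamma\,I$, $\omega=\sqrt\gamma$, $\Lambda_f=(1+2L)\gamma$ and $\Lambda_g=L$. Hence $\kappa\Lambda\le\kappa(1+2L)\sqrt\gamma\le\gamma$, and Theorem~\ref{thm:main} applies. The threshold for $\gamma$ does not depend on $T$.
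\end{example}

\appendix

\section{Proof of Statements in Section~\ref{sec:control}}\label{app:control}

We first recall standard consequences of It\^o's formula and of the dependence of SDEs on parameters; see \cite[Chapter 2]{Kr}. Let $\beta,\sigma$ be continuous on $[t_0,t_1]\times\R^n$ and Lipschitz in $x$. Let $c_0,\dots,c_{n_0}$ be bounded continuous square matrices, and let $h,\Phi_1$ be continuous vector functions of polynomial growth. Consider the system
\begin{equation}\label{lin}
\partial_s\Phi+\A^\beta\Phi+\sum_{j\ge1}c_j(D\Phi)\sigma^j+c_0\Phi+h=0,\qquad\Phi(t_1,\cdot)=\Phi_1,
\end{equation}
and the formula
\begin{equation}\label{FK}
\Phi(t,x)=\E\Big[\Gamma_{t_1}\Phi_1(X_{t_1})+\int_t^{t_1}\Gamma_sh(s,X_s)\,ds\Big].
\end{equation}
Here $dX=\beta\,ds+\sigma\,dB$ and $d\Gamma=\Gamma(c_0\,ds+\sum_{j\ge1}c_j\,dB^j)$, with coefficients evaluated at $(s,X_s)$ and $(X_t,\Gamma_t)=(x,I)$.
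\begin{enumerate}
\item[(F1)] Every $C^{1,2}$ solution of \eqref{lin} of polynomial growth is given by \eqref{FK}. With $\bar c:=\sup(\|c_0\|+\frac12\sum_{j\ge1}\|c_j\|^2)$, it satisfies
\[
\sup_x|\Phi(t,x)|\le\exp\big(\bar c\,(t_1-t)\big)\Big(\sup|\Phi_1|+\int_t^{t_1}\sup_x|h(s,x)|\,ds\Big).
\]
\item[(F2)] Suppose that the data have jointly continuous $x$-derivatives of orders $1,\dots,l$, bounded for $\beta,\sigma,c_j$ and of polynomial growth for $h,\Phi_1$. Then $X$ and $\Gamma$ are $l$ times differentiable in $x$ in every $L^p$, and the moments of their derivatives are bounded uniformly in $(t,x)$ in terms of the bounds on $c_j$ and on the derivatives of $\beta,\sigma,c_j$. Formula \eqref{FK} can be differentiated $l$ times under the expectation. If $l\ge2$, it defines a $C^{1,2}$ solution of \eqref{lin}.
\item[(F3)] Suppose that the data and their derivatives up to order $l\ge0$ converge locally uniformly, with the above bounds holding uniformly, and that the initial points $(t,x)$ converge. Then $X$, $\Gamma$ and their derivatives up to order $l$ converge in every $L^p$, uniformly in time. Hence the functions \eqref{FK} and their derivatives up to order $l$ converge locally uniformly.
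\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:rot}}

By (H1), $|\partial_e^2a|\le C|e|^2$. Fix $(s,x,e)$ and put
\[
\mathcal T:=\{\tau:\tau\sigma^\top+\sigma\tau^\top=\partial_ea\},\qquad
F(A,\tau):=\Tr\big[A\big(\tau\tau^\top-\tfrac12\partial_e^2a\big)\big].
\]
The affine space $\mathcal T$ contains $\partial_e\sigma$. For $A>0$, let $\tau$ minimize $\Tr(\tau^\top A\tau)$ on $\mathcal T$. Then $A\tau$ is orthogonal to the kernel of $\tau'\mapsto\tau'\sigma^\top+\sigma\tau'^\top$, so it lies in the range of the adjoint map. That is, $A\tau=-S\sigma$ for some symmetric $S$. It follows that
\[
\Tr(S\,\partial_ea)=2\Tr(\tau^\top S\sigma)=-2\Tr(\tau^\top A\tau),\qquad\Tr(aSA^{-1}S)=\Tr(\tau^\top A\tau).
\]
By \eqref{Q}, $F(A,\tau)=-\mathcal Q(s,x;e,A,S)$. Hence $\inf_{\mathcal T}F(A,\cdot)\le\kappa\|A\||e|^2$. This extends to singular $A\ge0$, because $F(A,\tau)\le F(A+\epsilon I,\tau)+C\epsilon|e|^2$ for every $\tau$.

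The continuous function $F$ is linear in $A$ and convex in $\tau$, and the set $\{0\le A\le I\}$ is compact and convex. The minimax theorem \cite{Si} therefore gives
\[
\inf_{\tau\in\mathcal T}\ \max_{0\le A\le I}F(A,\tau)=\max_{0\le A\le I}\ \inf_{\tau\in\mathcal T}F(A,\tau)\le\kappa|e|^2 .
\]
The infimum on the left is attained, since $F(I,\tau)\ge|\tau|^2-C|e|^2$. So the set
\[
\mathcal T_0(s,x,e):=\{\tau\in\mathcal T:F(A,\tau)\le\kappa\|A\||e|^2\text{ for all }A\ge0\}
\]
is nonempty, and its elements satisfy $|\tau|\le C|e|$. The map $\mathcal T_0$ is locally bounded and has a closed graph. By the Kuratowski--Ryll-Nardzewski theorem it has a Borel selection $\tau(s,x,e)$.

Let $\rho$ be a smooth even probability density supported in the unit ball, and set
\[
\tau^\delta(s,x,e):=\int\tau(s,x,e+\delta y)\rho(y)\,dy .
\]
Then $|\tau^\delta|+\delta|D_e\tau^\delta|\le C(|e|+\delta)$. Identity \eqref{rot1} holds because $\partial_ea$ is linear in $e$. For $A\ge0$, Jensen's inequality gives
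\[
\Tr\big[A\tau^\delta(\tau^\delta)^\top\big]\le\int\Big(\tfrac12\Tr(A\,\partial^2_{e+\delta y}a)+\kappa\|A\||e+\delta y|^2\Big)\rho(y)\,dy .
\]
The integrand is a quadratic form in $e+\delta y$ and $\rho$ is even. This gives \eqref{rot2}.\qed

\subsection{Proof of Lemma~\ref{lem:var}}

For $\epsilon\in\R$, put $X^\epsilon:=X+\epsilon\eta$ and $v_s^\epsilon:=\alpha(s,X_s)+\epsilon\chi_s$. Since $b$ is affine, the drift of $X^\epsilon$ is $b(s,X^\epsilon,v^\epsilon)$. By the constraint on $\tau$ and Taylor's formula, its diffusion matrix is
\[
(\sigma+\epsilon\tau)(\sigma+\epsilon\tau)^\top=a(s,X)+\epsilon\partial_\eta a+\epsilon^2\tau\tau^\top=a(s,X^\epsilon)+\epsilon^2R^\epsilon ,
\]
where $|R^\epsilon|\le|\tau|^2+C|\eta|^2$ and $R^\epsilon\to R$ as $\epsilon\to0$. Also $\epsilon^{-1}(v^\epsilon-\alpha(s,X^\epsilon))\to\zeta$, and this quotient is dominated by $|\chi|+\sup|D\alpha|\,|\eta|$.

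Suppose first that $\phi\in C^2$ has bounded first and second derivatives. By (F2), so does $\Phi(r,\cdot):=P_{r,s}\phi$, and $\partial_r\Phi+\A^\beta\Phi=0$. It\^o's formula gives
\[
\E\phi(X_s^\epsilon)-\E\Phi(t,X_t^\epsilon)=\E\int_t^s\Big[D\Phi(r,X^\epsilon)^\top b_2\big(v^\epsilon-\alpha(r,X^\epsilon)\big)+\frac{\epsilon^2}2\Tr\big(D^2\Phi(r,X^\epsilon)R^\epsilon\big)\Big]dr .
\]
Differentiating at $\epsilon=0$ gives \eqref{var1}. The general case follows by mollifying $\phi$, using (F2) and dominated convergence.

Next, It\^o's formula and \eqref{HJB} give
\begin{align*}
&\E\Big[u(t,X_t^\epsilon)+\int_t^T\Delta(s,X^\epsilon,v^\epsilon)\,ds\Big]\\
&\qquad=\E\Big[g(X_T^\epsilon,m_T)+\int_t^T\Big(f(s,X^\epsilon,m_s,v^\epsilon)-\frac{\epsilon^2}2\Tr\big(D^2u(s,X^\epsilon)R^\epsilon\big)\Big)ds\Big].
\end{align*}
The function $\Delta(s,x,\cdot)$ vanishes together with its gradient at $\alpha(s,x)$, and its Hessian is $D_v^2f$. Hence $\epsilon^{-2}\Delta(s,X^\epsilon,v^\epsilon)\to\frac12D_v^2f\,\zeta^{\otimes2}$. Add the identities for $\epsilon$ and $-\epsilon$, subtract twice the identity for $0$, and divide by $\epsilon^2$. All the Hessians are bounded, so dominated convergence gives \eqref{var2}.\qed

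\subsection{Proof of Theorem~\ref{thm:HJB}}

Fix $m$ and write $H(s,x,p)=H(s,x,m_s,p)$. Let $t_1\le T$, and let $u_1\in C^3$ satisfy $|D^2u_1|\le K_2$ and $|D^3u_1|\le K_3$. In Steps 1 and 2 we construct a regular solution with terminal value $u_1$ on $[(t_1-\ell)^+,t_1]$. The length $\ell>0$ depends on the data and on $K_2$, but not on $m$, $t_1$ or $K_3$. The solution will satisfy
\begin{equation}\label{local}
|D^2u|\le K_2+1,\qquad|D^3u|\le C',\qquad|Du(s,0)|\le C'\big(1+|Du_1(0)|+|m|_\M\big),
\end{equation}
where $C'$ depends only on the data, $K_2$ and $K_3$.

\medskip\noindent\emph{Step 1: smooth data.} Assume in addition that $H$, $\sigma$ and $u_1$ are smooth in $(x,p)$, and that $D^lH$, $D^lu_1$ and $(1+|\sigma^j|)D^l\sigma^j$ are bounded for every $l\ge2$. Put $p^0:=Du_1$. Given $p^k$ with bounded derivatives of all positive orders, set $\beta^k:=D_pH(s,x,p^k)$ and $h^k:=D_xH(s,x,p^k)$. Use (F2) to define $p^{k+1}$ as the solution $\Phi$ of
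\begin{equation}\label{iter}
\partial_s\Phi+\A^{\beta^k}\Phi+\sum_j(D\sigma^j)^\top(D\Phi)\sigma^j+h^k=0,\qquad\Phi(t_1,\cdot)=Du_1 .
\end{equation}

Differentiate \eqref{iter} $l\ge1$ times. The terms containing $\sigma$ are contractions of $D^r\sigma^j\otimes D^{r'}\sigma^j\otimes D^i\Phi$ with $r+r'+i=l+2$ and $i\ge1$. Those with $r+r'=0$ give the second-order part of $\A^{\beta^k}D^l\Phi$. Those with $r+r'=1$ have the form $c_j(DD^l\Phi)\sigma^j$, with $c_j$ linear in $D\sigma^j$. If $r+r'\ge2$, then $|D^r\sigma^j||D^{r'}\sigma^j|$ is bounded. So $D^l\Phi$ solves a system of the form \eqref{lin} with
\begin{gather*}
|c_j|\le C_l\quad(j\ge1),\qquad|c_0|\le C_l(1+|D\beta^k|),\\
|h|\le|D^lh^k|+C_l\sum_{1\le i<l}\big(1+|D^{l+1-i}\beta^k|\big)|D^i\Phi| .
\end{gather*}
For $l=1$, (F1) shows that $|Dp^k|\le K_2+1$ implies
\[
|Dp^{k+1}|\le\exp\big(C(2+K_2)\ell\big)\big(K_2+C(2+K_2)\ell\big).
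\]
We fix $\ell$ so that the right side is at most $K_2+1$. For $l\ge2$, both $D^l\beta^k$ and $D^lh^k$ are affine in $D^lp^k$. By induction on $l$ and (F1), the functions $y_k(t):=\sup_x|D^lp^k(t,x)|$ satisfy $y_{k+1}(t)\le C_l'(1+\int_t^{t_1}y_k)$. They are therefore bounded uniformly in $k$. For $l\le2$, these estimates use derivatives of $H$, $\sigma$ and $u_1$ of order at most three.

Evaluating \eqref{iter} at $x=0$ now gives $|\partial_sp^{k+1}(s,0)|\le C'(1+|m|_\M+|p^k(s,0)|)$. So $p^k(s,0)$ obeys the last bound in \eqref{local}, and the $\beta^k$ have linear growth uniformly in $k$.

The difference $p^{k+1}-p^k$ solves \eqref{iter} with zero terminal value and with $h^k$ replaced by $Dp^k(\beta^k-\beta^{k-1})+h^k-h^{k-1}$. This source is bounded by $C'|p^k-p^{k-1}|$. By \eqref{FK}, the functions $d_k(t):=\sup_x|p^{k+1}-p^k|(t,x)/(1+|x|)$ satisfy $d_k(t)\le C''\int_t^{t_1}d_{k-1}$, with $C''$ independent of $k$. Hence $p^k$ converges locally uniformly to some $p$, and by interpolation so do all its $x$-derivatives. The limit solves \eqref{iter} with $\beta:=D_pH(s,x,p)$ and $D_xH(s,x,p)$ in place of $\beta^k$ and $h^k$.

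Use (F2) to solve
\[
\partial_su+\A^\beta u+H(s,x,p)-p^\top\beta=0,\qquad u(t_1,\cdot)=u_1 .
\]
The gradient of the source is $D_xH-(D\beta)^\top p$. Thus $Du-p$ solves \eqref{lin} with $c_j=(D\sigma^j)^\top$, $c_0=(D\beta)^\top$, $h=0$ and $\Phi_1=0$. By (F1), $Du=p$. So $u$ solves the Bellman equation and satisfies \eqref{local}.

\medskip\noindent\emph{Step 2: general data.} Mollify $H$ in $(x,p)$, and $\sigma,u_1$ in $x$, at scale $\epsilon\le1$. Since $\sigma^j$ is Lipschitz, $1+|\sigma_\epsilon^j(x)|\le C(1+|\sigma^j(x')|)$ for $|x-x'|\le1$. The hypotheses of Step 1 therefore hold, and the bounds up to order three are uniform in $\epsilon$. We obtain solutions $u^\epsilon$ satisfying \eqref{local} on a common interval. By the equation, $u^\epsilon$ and $\partial_su^\epsilon$ are locally bounded uniformly in $\epsilon$. By the Arzel\`a--Ascoli theorem and interpolation, a subsequence converges locally uniformly, with two $x$-derivatives, to a $C^{1,2}$ solution $u$.

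Differentiate the equation for $Du^\epsilon$ twice, and put all terms that are linear in $D^3u^\epsilon$ into $c_0$. We find that $D^3u^\epsilon$ solves a system \eqref{lin} whose coefficients $c_j$ and source $h$ are polynomials in
\[
D^2u^\epsilon,\qquad(D^2H_\epsilon,D^3H_\epsilon)(s,x,Du^\epsilon),\qquad D\sigma^j_\epsilon,\qquad D^r\sigma^j_\epsilon\otimes D^{r'}\sigma^j_\epsilon\quad(2\le r+r'\le3).
\]
These quantities, and the terminal values, are uniformly bounded and converge locally uniformly. By (F1) and (F3) with $l=0$, $D^3u^\epsilon$ converges locally uniformly. So $u$ is regular and satisfies \eqref{local}, and $D^3u$ is given by \eqref{FK} with the limiting data.

\medskip\noindent\emph{Step 3: bounds on the Hessian.} Let $u$ be a regular solution of \eqref{HJB} on $[t_0,T]$. Let $\pi(s)$ be the least nonnegative number such that
\[
-\pi(s)I\le D^2u(s,x)\le(\Lambda(s)+\pi(s))I\qquad\text{for all }x .
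\]
The function $\pi$ is bounded and lower semicontinuous. We apply \eqref{var2} twice, with $X_t=x$ and $\eta_t=e$ a unit vector.

First take $\chi=\Theta\eta$ and $\tau=\partial_\eta\sigma$. Then
\[
-\Tr(D^2u\,R)=\sum_j(\sigma^j)^\top D^2u\,\partial_\eta^2\sigma^j\le\kappa_0(\Lambda+\pi)|\eta|^2 .
\]
By \eqref{Theta}, $\frac d{ds}\E|\eta_s|^2\le-(\omega+\kappa_0)\E|\eta_s|^2$. Hence $\frac d{ds}(\Lambda\E|\eta_s|^2)\le-(\Lambda_f+\kappa_0\Lambda)\E|\eta_s|^2$, and
\[
D^2u(t,x)e^{\otimes2}\le\Lambda_g\E|\eta_T|^2+\int_t^T\big(\Lambda_f+\kappa_0\Lambda+\kappa_0\pi\big)\E|\eta_s|^2ds\le\Lambda(t)+C_u\int_t^T\pi(s)\,ds .
\]
Here and below, $C_u$ may depend on $u$ and on the choice in \eqref{Theta}, but not on $(t,x,e,\delta)$.

Next take $\chi=D\alpha\,\eta$ and $\tau=\tau^\delta(s,X_s,\eta_s)$, so that $\zeta=0$. The SDE for $\eta$ has locally Lipschitz coefficients of linear growth. It has a solution, and $\sup_s\E|\eta_s|^2\le C_u$. Apply \eqref{rot2} to $A=D^2u+\pi I$, whose norm is at most $\Lambda+2\pi$, and use $-\Tr R\le C|\eta|^2$. This gives
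\[
\Tr(D^2u\,R)\le(\Lambda+2\pi)\big(\kappa|\eta|^2+C\delta^2\big)+C\pi|\eta|^2 .
\]
By \eqref{convex} and $\kappa\Lambda\le\gamma$, we obtain $D^2u(t,x)e^{\otimes2}\ge-C_u\int_t^T\pi(s)\,ds-C_u\delta^2$. Let $\delta\to0$. The two bounds give $\pi(t)\le C_u\int_t^T\pi(s)\,ds$, so $\pi=0$ by Gronwall's lemma.

\medskip\noindent\emph{Step 4: conclusion.} By Step 3, the local construction can be repeated with $K_2=\sqrt n\max\Lambda$, and hence with a fixed $\ell$. The interval $[0,T]$ is covered in a number of steps independent of $m$. The stated bounds follow from \eqref{local} and from \eqref{HJB} at $x=0$. Uniqueness follows from \eqref{verif}.

If $m^k\to m$, the compactness argument of Step 2 and uniqueness show that $D^iu^{m^k}\to D^iu^m$ locally uniformly for $i\le2$. For $i=3$, apply (F3) to the representation of the third derivative from Step 2, on each subinterval in turn.\qed

\section{Proof of Statements in Section~\ref{sec:flow}}\label{app:flow}

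\subsection{Proof of Lemma~\ref{lem:kernel}}

By (H2), \eqref{hv} and Theorem~\ref{thm:HJB}, for $i=1,2$,
\begin{equation}\label{barbounds}
|\bar v_p|+|D\bar\beta|+|D_y^i\bar v_\nu|+|D_xD_y^i\bar h|\le C,\qquad|D_y^i\bar h|\le C(1+|x|+|m|_\M+|m'|_\M).
\end{equation}
The functions $\bar h$ and $\bar v_\nu$ vanish at $y=0$. All these functions are continuous in their arguments and in $(m,m')$, the cases $s<T$ and $s=T$ being taken separately for $\bar h$.

Subtracting the two Bellman equations gives
\[
\partial_sz+\A^{\bar\beta}z+\int\bar h(s,x,y)(m'_s-m_s)(dy)=0,\qquad z(T,x)=\int\bar h(T,x,y)(m'_T-m_T)(dy).
\]
By (F1) and the definition of $w$,
\begin{equation}\label{zw}
\begin{aligned}
z(r,x)&=\int_{[r,T]}\int\big[\bar P_{r,s}\bar h(s,\cdot,y)\big](x)\,(m'_s-m_s)(dy)\,\varsigma(ds),\\
w(r,x)&=\bar v_p(r,x)Dz(r,x)+\int\bar v_\nu(r,x,y)(m'_r-m_r)(dy).
\end{aligned}
\end{equation}
By (F2) and \eqref{barbounds}, $D_x[\bar P_{r,s}\bar h(s,\cdot,y)](x)$ and $\bar v_\nu(r,x,y)$ are $C$-Lipschitz in $y$. This proves (i).

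The integrand defining $\kz$ is the expectation of $\bar h(s,\bar X_s,Y_s)$. Here $\bar X$ and $Y$ are independent diffusions with drifts $\bar\beta$ and $\beta^{m'}$, started from $(r,x)$ and $(t,y)$. We have
\[
\E|\bar X_s|\le C(1+|x|+|m|_\M+|m'|_\M),\qquad\E|Y_s|\le C(1+|y|+|m'|_\M).
\]
By (F2), the second moments of $D_x\bar X_s$, $D_yY_s$ and $D_y^2Y_s$ are bounded by $C$. Differentiating under the expectation and using \eqref{barbounds} gives the bounds in (ii). The continuity follows from (F3) and Theorem~\ref{thm:HJB}.

For (iii), let $\phi\in C^2$ have bounded first and second derivatives. Apply It\^o's formula to $r'\mapsto P^{m'}_{r',s}\phi(X_{r'})$. Since $\beta^{m'}-\beta^m=b_2w$ and $\int\phi\,dm'_s=\int P^{m'}_{t,s}\phi\,d\mu'$, we get
\[
\int\phi\,d(m'_s-m_s)=\int P^{m'}_{t,s}\phi\,d(\mu'-\mu)+\E\int_t^sDP^{m'}_{r',s}\phi(X_{r'})^\top b_2w(r',X_{r'})\,dr' .
\]
Insert this into \eqref{zw} and exchange the order of integration. This gives \eqref{respz} and \eqref{respw}.\qed

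\subsection{Proof of Theorem~\ref{thm:coercive}}

Along a convergent sequence of parameters $(t,\xi,m,m')$, the processes $X$ converge in $L^2$, uniformly in time. By Lemma~\ref{lem:kernel}(ii), the kernels of the operators $\K$ are uniformly bounded and converge in measure on $([0,T]\times\Omega)^2$. They therefore converge in $L^2$, which implies convergence in operator norm.

Now let $m'=m$ be an equilibrium flow, so that $\law(X_s)=m_s$. We drop the superscript $m$ and note that $\bar P=P$. Fix $\zeta\in\HH$ and $\delta\in(0,1]$, and solve
\[
d\eta_s=\big(D\beta(s,X_s)\eta_s+b_2\zeta_s\big)ds+\tau^\delta(s,X_s,\eta_s)\,dB_s,\qquad\eta_t=0 .
\]
Lemma~\ref{lem:var} applies with $\chi:=D\alpha\,\eta+\zeta$. Define
\[
\binom{F^x_s}{F^v_s}:=\wt\E\Big[\nabla D_y\dn{f}\big(s,X_s,m_s,\alpha(s,X_s)\big)(\wt X_s)\,\wt\eta_s\Big],\qquad
F^g:=\wt\E\Big[D_xD_y\dn{g}(X_T,m_T)(\wt X_T)\,\wt\eta_T\Big],
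\]
and
\[
\phi_s(x):=\wt\E\big[D_y\bar h(s,x,\wt X_s)^\top\wt\eta_s\big],\qquad\hat z(r,\cdot):=\int_{[r,T]}P_{r,s}\phi_s\,\varsigma(ds).
\]
Apply \eqref{var1} to the components of $y\mapsto D_x[P_{r,s}\bar h(s,\cdot,y)](x)$ and $y\mapsto\bar v_\nu(r,x,y)$. By \eqref{kernels} and Fubini's theorem, for $r\ge t$,
\[
(\K\zeta)_r=\bar v_p(r,X_r)D\hat z(r,X_r)+\wt\E\big[D_y\bar v_\nu(r,X_r,\wt X_r)\wt\eta_r\big].
\]
By \eqref{hv}, this reads
\begin{equation}\label{co1}
-D_v^2f\,(\K\zeta)_r=b_2^\top D\hat z(r,X_r)+F_r^v .
\end{equation}

Next apply \eqref{var1} to $\phi_s$, which has a bounded gradient, and integrate against $\varsigma(ds)$. For $s<T$ we have $\bar h(s,x,y)=\dn{f}(s,x,m_s,\alpha(s,x))(y)$. Hence
\begin{equation}\label{co2}
\E\int_t^TD\hat z(r,X_r)^\top b_2\zeta_r\,dr=\E\Big[\eta_T^\top F^g+\int_t^T\big(\eta_s^\top F_s^x+(D\alpha\,\eta_s)^\top F_s^v\big)ds\Big].
\end{equation}
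By \eqref{co1}, \eqref{co2} and \eqref{var2}, the left side of \eqref{coercive} equals
\[
\E\big[D_x^2g\,\eta_T^{\otimes2}+\eta_T^\top F^g\big]+\E\int_t^T\Big(\nabla^2f\,(\eta,\chi)^{\otimes2}+\eta^\top F^x+\chi^\top F^v-\Tr(D^2u\,R)\Big)ds .
\]
Use \eqref{mono}, and use \eqref{rot2} with $0\le D^2u\le\Lambda I$. This expression is at least
\[
\E\int_t^T\big(\lambda|\chi|^2+(\gamma-\kappa\Lambda)|\eta|^2\big)ds-C\delta^2\ \ge\ \lambda\E\int_t^T|\chi|^2ds-C\delta^2 .
\]
The drift of $\eta$ is $b_1\eta+b_2\chi$, and $|\tau^\delta|\le C(|\eta|+\delta)$. Gronwall's lemma gives $\sup_s\E|\eta_s|^2\le C(\E\int_t^T|\chi|^2ds+\delta^2)$. Since $\zeta=\chi-D\alpha\,\eta$, the same bound holds for $\E\int_t^T|\zeta|^2ds$. Neither side of \eqref{coercive} depends on $\delta$, so letting $\delta\to0$ proves it.

Let $\mathbb F$ be multiplication by $D_v^2f$ on $[t,T]$ and by the identity on $[0,t)$. It is bounded and invertible on $\HH$. By \eqref{coercive}, $\mathbb F(I-\K)$ is coercive. The Lax--Milgram theorem gives the last assertion.\qed

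\section{Proof of Theorem~\ref{thm:MFG}}\label{app:MFG}

By \eqref{verif} and uniqueness in law for SDEs, it suffices to consider equilibrium flows, and we may take $\xi\in L^2_{\F_0}$. We use the standard estimate
\begin{equation}\label{stab}
\sup_{t\le s\le t_1}W_2\big(\law(X_s^{t,\xi,m}),\law(X_s^{t,\xi',m'})\big)\le C\Big(W_2(\law(\xi),\law(\xi'))+(t_1-t)\sup_{[t,t_1]\times\R^n}|\alpha^{m'}-\alpha^m|\Big).
\end{equation}

\noindent\emph{Step 1: a uniform Lipschitz constant.} Fix $t$. Suppose that $\mu\mapsto m^\mu\in\M$ is continuous and that each $m^\mu$ is an equilibrium flow from $(t,\mu)$. We claim that this map is Lipschitz with a constant $C_*\ge1$ depending only on the data.

Fix $\mu=\law(\xi)$, and use the notation of Section~\ref{sec:flow} with $m=m^\mu$ and $m'=m^{\mu'}$. By Theorem~\ref{thm:coercive}, for $\mu'$ close enough to $\mu$ the operator $I-\K$ is invertible, with $\|(I-\K)^{-1}\|\le2C$. By \eqref{respw}, the process $\zeta_s:=\mathbf 1_{\{s\ge t\}}w(s,X_s)$ satisfies
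\begin{equation}\label{zetaeq}
(I-\K)\zeta=\int\mathsf W(y)(\mu'-\mu)(dy),\qquad\mathsf W(y)_s:=\mathbf 1_{\{s\ge t\}}\kw(s,X_s;t,y).
\end{equation}
Since $|D_y\kw|\le C$, we get $\|\zeta\|_\HH\le CW_2(\mu,\mu')$. Using \eqref{respw} again, $|w|\le CW_2(\mu,\mu')$ on $[t,T]\times\R^n$. Then \eqref{stab} gives $\mathbf d(m^\mu,m^{\mu'})\le C_*W_2(\mu,\mu')$ for $\mu'$ near $\mu$.

Let $(\mu_\theta)_{0\le\theta\le1}$ be a constant-speed $W_2$-geodesic. The continuous function $\theta\mapsto\mathbf d(m^{\mu_0},m^{\mu_\theta})$ has upper right Dini derivative at most $C_*W_2(\mu_0,\mu_1)$ at every point. This proves the claim.

\medskip\noindent\emph{Step 2: backward induction.} Call $t_1$ \emph{good} if there is exactly one equilibrium flow $m^{t_1,\mu}$ for each $\mu$, and this flow is $C_*$-Lipschitz in $\mu$. The time $T$ is good. Let $t_1$ be good and $t<t_1$.

Extend each $\bar m\in C([t,t_1];\PP)$ to a flow $m\in\M$ by $m_s:=m_s^{t_1,\bar m_{t_1}}$ for $s\ge t_1$. Define $\Psi_\mu(\bar m)_s:=\law(X_s^{t,\xi,m})$ on $[t,t_1]$, where $\law(\xi)=\mu$. On $[t_1,T]$, the function $u^m$ depends only on $m|_{[t_1,T]}$. So an equilibrium flow from $(t,\mu)$ restricts to an equilibrium flow from $(t_1,m_{t_1})$, and the equilibrium flows from $(t,\mu)$ are exactly the extensions of the fixed points of $\Psi_\mu$. By Lemma~\ref{lem:kernel}(i) and \eqref{stab},
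\[
\mathbf d\big(\Psi_\mu(\bar m),\Psi_{\mu'}(\bar m')\big)\le CW_2(\mu,\mu')+CC_*(t_1-t)\,\mathbf d(\bar m,\bar m').
\]
If $CC_*(t_1-t)\le\frac12$, there is a unique fixed point, and it is continuous in $\mu$. By Step 1, $t$ is good. The step length is fixed, so every time is good. The restriction property also gives \eqref{flowprop}.

\medskip\noindent\emph{Step 3: growth and continuity.} Let $m^\circ:=m^{0,\delta_0}$. We first bound $|m^\circ|_\M$ by a constant $C$. Suppose that $|m^{t_1,\delta_0}|_\M\le C$, which is true for $t_1=T$. By Theorem~\ref{thm:HJB}, $\Psi_{\delta_0}$ moves the constant flow $\delta_0$ by at most $C$. It is a $\frac12$-contraction, so its fixed point is within $2C$ of that flow. Thus $|m^{t,\delta_0}|_\M\le C$, with a larger constant. Finitely many steps bound $m^{t,\delta_0}$ for all $t$, and in particular $m^\circ$. With the Lipschitz estimate, this proves \eqref{lipm}.

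The equilibrium drift is therefore bounded by $C(1+|x|+|\mu|_2)$. Hence $W_2(m^{t,\mu}_s,\mu)\le C(1+|\mu|_2)\sqrt{s-t}$ for $s\ge t$. Together with \eqref{flowprop} and \eqref{lipm}, this gives $\mathbf d(m^{t,\mu},m^{t',\mu})\le C(1+|\mu|_2)|t-t'|^{1/2}$.\qed

\section{Proof of Statements in Section~\ref{sec:V}}\label{app:V}

\subsection{Proof of Theorem~\ref{thm:Vx}}

Since $V(t,x,\mu)=u^{m^{t,\mu}}(t,x)$, the assertions follow from Theorems~\ref{thm:HJB} and~\ref{thm:MFG} and Lemma~\ref{lem:kernel}(i).\qed

\subsection{Proof of Theorem~\ref{thm:Vmu}}

Let $\xi\in L^2_{\F_0}$ have law $\mu$. Take $m=m^{t,\mu}$ and $m'=m^{t,\mu'}$, with $\mu'$ so close to $\mu$ that $\|(I-\K)^{-1}\|\le2C$. Define $\mathsf W$ as in \eqref{zetaeq}, and put
\[
\mathsf Z_s:=\mathbf 1_{\{s\ge t\}}b_2(s)^\top D_y\kz(t,x;s,X_s),\qquad
\mathsf v^{\mu'}(y):=\kz(t,x;t,y)+\big\langle\mathsf Z,(I-\K)^{-1}\mathsf W(y)\big\rangle_\HH .
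\]
By \eqref{respz} and \eqref{zetaeq},
\begin{equation}\label{secant}
V(t,x,\mu')-V(t,x,\mu)=\int\big(\mathsf v^{\mu'}(y)-\mathsf v^{\mu'}(0)\big)(\mu'-\mu)(dy).
\end{equation}
By Lemma~\ref{lem:kernel}(ii) and bounded convergence, $y\mapsto\mathsf W(y)\in\HH$ is $C^2$, with first and second derivatives bounded by $C$. For the same reason, $\mathsf Z$ and $D_y^i\mathsf W(y)$, $0\le i\le2$, are continuous in $\HH$ as functions of $(t,x,y,\xi,m,m')$. The operator $(I-\K)^{-1}$ is continuous by Theorem~\ref{thm:coercive}. Hence $D_y^i\mathsf v^{\mu'}(y)$ is continuous in $(t,x,y,\xi,\mu')$ for $0\le i\le2$. For $i=1,2$ it is bounded by $C(1+|x|+|\mu|_2+|\mu'|_2)$.

Take $\mu'=\mu+\epsilon(\bar\mu-\mu)$ in \eqref{secant}, divide by $\epsilon$ and let $\epsilon\downarrow0$. Dominated convergence gives
\[
\dn{V}(t,x,\mu)(y)=\mathsf v^{\mu}(y)-\mathsf v^{\mu}(0).
\]
The choices $\bar\mu=\delta_y$ and $\bar\mu=\delta_0$ show that the right side does not depend on the choice of $\xi$. A convergent sequence in $\PP$ can be realized by a convergent sequence in $L^2_{\F_0}$. This gives the joint continuity, and \eqref{boundmu} follows from the bound above.\qed

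\subsection{Proof of Theorem~\ref{thm:Vt}}

We first record the usual chain rule in the form we need. Let $U$ be continuous, with $D_y\dn{U}$ and $D_y^2\dn{U}$ continuous and bounded as in \eqref{boundmu}. Let $dX_s=\beta_s\,ds+\sigma(s,X_s)\,dB_s$, where $\beta$ has continuous paths and $\E\sup_s(|X_s|^2+|\beta_s|^2)<\infty$. Put $m_s=\law(X_s)$. Then
\begin{equation}\label{chain}
\begin{aligned}
&\lim_{\epsilon\downarrow0}\frac{U(s+\epsilon,x,m_{s+\epsilon})-U(s+\epsilon,x,m_s)}{\epsilon}\\
&\qquad=\E\Big[\beta_s^\top D_y\dn{U}(s,x,m_s)(X_s)+\tfrac12\Tr\Big(a(s,X_s)D_y^2\dn{U}(s,x,m_s)(X_s)\Big)\Big].
\end{aligned}
\end{equation}
Indeed, the numerator is $\E[\psi_\epsilon(X_{s+\epsilon})-\psi_\epsilon(X_s)]$, where
\[
\psi_\epsilon(y):=\int_0^1\dn{U}\big(s+\epsilon,x,m_s+\theta(m_{s+\epsilon}-m_s)\big)(y)\,d\theta .
\]
The derivatives $D\psi_\epsilon$ and $D^2\psi_\epsilon$ are uniformly bounded and converge locally uniformly. It\^o's formula and dominated convergence give \eqref{chain}.

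Now let $m=m^{t,\mu}$ with $t<T$. By \eqref{flowprop}, $V(s,x,m_s)=u^m(s,x)$ for $s\ge t$. Hence
\[
V(t+\epsilon,x,\mu)-V(t,x,\mu)=\big[u^m(t+\epsilon,x)-u^m(t,x)\big]-\big[V(t+\epsilon,x,m_{t+\epsilon})-V(t+\epsilon,x,\mu)\big].
\]
By \eqref{HJB} and \eqref{chain}, the right time derivative of $V$ exists and satisfies \eqref{master}. The other terms of \eqref{master} are continuous on $[0,T]\times\R^n\times\PP$. For the integral term, this holds because the integrand is continuous and has at most quadratic growth in $y$, locally uniformly in $(t,x,\mu)$. A continuous function with a continuous right derivative is $C^1$.\qed

\section{Proof of Statements in Section~\ref{sec:master}}\label{app:master}

\subsection{Proof of Theorem~\ref{thm:main}}

Theorems~\ref{thm:Vx}--\ref{thm:Vt} show that $V$ is a classical solution. Let $U$ be any classical solution, and fix $(t,\mu)$. The McKean--Vlasov equation
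\begin{equation}\label{MKV}
\begin{gathered}
dX_s=b\big(s,X_s,\hv(s,X_s,m_s,D_xU(s,X_s,m_s))\big)ds+\sigma(s,X_s)\,dB_s,\\
m_s=\law(X_s),\qquad m_t=\mu,
\end{gathered}
\end{equation}
has Lipschitz coefficients and is therefore well posed. By \eqref{chain} and \eqref{master}, the function $\bar u(s,x):=U(s,x,m_s)$ has a continuous right derivative in $s$ and satisfies \eqref{HJB}. So it is a $C^{1,2}$ solution with bounded Hessian. By \eqref{verif}, $\bar u=u^m$ on $[t,T]$, and $m$ is an equilibrium flow from $(t,\mu)$. Theorem~\ref{thm:MFG} gives $m=m^{t,\mu}$. Thus $U(t,x,\mu)=u^m(t,x)=V(t,x,\mu)$.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Theorem~\ref{thm:main} shows that (b) implies (a). By continuity, if (b) holds for all $s>0$, then it holds for $s=0$. It remains to prove the last assertion, and we write $T$ for $T'$. In this proof, constants may depend on all the objects already fixed.

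\medskip\noindent\emph{Step 1: a convex function of the state and a parameter.} There is $q\in\R^n$ such that
\[
\Xi(x,M):=q^\top b_*(T,x)+\tfrac12\Tr\big[a(T,x)M^{-1}\big]
\]
is not convex. If \eqref{C} fails at $T$, take $q=0$. Otherwise $b_*(T,\cdot)$ has a nonzero second difference, and we take for $q$ a large negative multiple of it.

A locally convex function on an interval is convex. So there are a point $(x_0,M)$ and a direction $(e,N)$ such that
\[
\varphi(\theta):=\Xi(x_\theta,M+\theta N),\qquad x_\theta:=x_0+\theta e,
\]
is convex on no neighborhood of $0$. Since $\Xi$ is convex in $M$, we have $e\ne0$. Near $(x_0,0)$ define
\[
G_0(x,\theta):=\tfrac12(x-x_\theta)^\top(M+\theta N)^{-1}(x-x_\theta).
\]
This function is smooth and jointly convex. At $(x_0,0)$ we have $D_x^2G_0=M^{-1}>0$ and $\partial_\theta^2G_0=e^\top M^{-1}e>0$. Let $\mathcal B_r$ be the ball of radius $r$ about $(x_0,0)$. Choose $r$ so that $G_0$ is defined, and both positivity properties hold, on the closure of $\mathcal B_{3r}$.

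Let $\rho_1$ be a smooth cutoff function equal to $1$ on $\mathcal B_{2r}$ and supported in $\mathcal B_{3r}$. Let $\rho_2$ be smooth, convex and nondecreasing, with $\rho_2=0$ on $(-\infty,r^2]$ and $\rho_2'=1$ on $[4r^2,\infty)$. Put
\[
G:=\rho_1G_0+C_1\rho_2\big(|x-x_0|^2+\theta^2\big).
\]
The second term is convex, and its Hessian is $2C_1I$ outside $\mathcal B_{2r}$. For $C_1$ large, $G$ is therefore convex on $\R^{n+1}$, with $D_x^2G\ge cI$ and $\partial_\theta^2G\ge c$ for some $c>0$. It equals $G_0$ on $\mathcal B_r$, and it is a coercive quadratic polynomial outside $\mathcal B_{3r}$.

\medskip\noindent\emph{Step 2: a nonconvex value.} For small $\epsilon>0$, put $t_1:=T-\epsilon$ and $t_0:=t_1-2\epsilon^2$. Let $\varrho$ be smooth and nondecreasing, equal to $\epsilon^4$ on $[0,t_0+\epsilon^2]$ and to $1$ on $[t_1,T]$. For states started from $(t_0,x_0)$, define
\[
I_\epsilon(\theta):=\inf_v\E\Big[\int_{t_0}^T\Big(\tfrac12\varrho(s)|v_s|^2+q^\top b_*(s,X^v_s)\Big)ds+G(X^v_T,\theta)\Big].
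\]
We claim that
\begin{equation}\label{limit}
\lim_{\epsilon\to0}\epsilon^{-1}I_\epsilon(\theta)=\varphi(\theta)\qquad\text{whenever }(x_\theta,\theta)\in\mathcal B_r .
\end{equation}

Fix such a $\theta$ and put $\psi:=G(\cdot,\theta)$. Then $\frac c2|x-x_\theta|^2\le\psi(x)\le C|x-x_\theta|^2$ and $D^2\psi(x_\theta)=(M+\theta N)^{-1}$. The function $Q(s,x,k):=q^\top b_*(s,x)+k\,\A^{b_*}\psi(s,x)$ is continuous, has at most quadratic growth in $x$, and satisfies $Q(T,x_\theta,1)=\varphi(\theta)$. So for each $\delta>0$ there is $C_\delta$ such that
\[
|Q(s,x,k)-\varphi(\theta)|+\tfrac12k^2|D\psi(x)|^2\le\delta+C_\delta\psi(x)
\]
for all $x$ and all $(s,k)$ in a neighborhood of $(T,1)$. Put $k_\pm(s):=1\pm C_\delta(T-s)$. For small $\epsilon$, the points $(s,k_\pm(s))$ with $s\in[t_1,T]$ lie in this neighborhood, and $0\le k_\pm\le2$ there. It\^o's formula for $k_\pm(s)\psi(X_s)$ gives
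\begin{equation}\label{twosided}
\begin{aligned}
&\E\Big[\int_{t_1}^T\big(\tfrac12|v|^2+q^\top b_*\big)ds+\psi(X_T)\Big]\\
&\qquad=k_\pm(t_1)\E\psi(X_{t_1})+\E\int_{t_1}^T\Big(\tfrac12|v|^2+k_\pm D\psi^\top v+Q(s,X_s,k_\pm)\mp C_\delta\psi\Big)ds .
\end{aligned}
\end{equation}

With the lower sign, \eqref{twosided} is at least $\epsilon(\varphi(\theta)-\delta)$ for every control. To treat $[t_0,t_1]$, let $E:=\E\int_{t_0}^{t_1}\varrho|v|^2ds$. Then $\E(\int_{t_0}^{t_1}|v|ds)^2\le2\epsilon^{-2}E$, so $\E|X_s|\le C(1+\epsilon^{-1}\sqrt E)$ on $[t_0,t_1]$. The cost on this interval is at least $\frac12E-C\epsilon^2-C\epsilon\sqrt E\ge-C\epsilon^2$. Hence $I_\epsilon(\theta)\ge\epsilon(\varphi(\theta)-\delta)-C\epsilon^2$.

For the upper bound, take $v=\epsilon^{-2}\theta e$ on $[t_0,t_0+\epsilon^2]$ and $v=0$ afterwards. The cost on $[t_0,t_1]$ is $O(\epsilon^2)$, and $\E|X_{t_1}-x_\theta|^2=O(\epsilon^2)$. With the upper sign, \eqref{twosided} gives $I_\epsilon(\theta)\le\epsilon(\varphi(\theta)+\delta)+C\epsilon^2$. This proves \eqref{limit}.

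By \eqref{limit}, we can fix $\epsilon$ such that $I:=I_\epsilon$ is not convex. Since $b_*$ has linear growth and $\varrho\ge\epsilon^4$, the expected running cost is bounded below. Thus $I(\theta)\ge c'\theta^2-C$ with $c'>0$. Also, $I$ is finite and semiconcave, hence continuous. Let $c_*$ be a subgradient of the convex envelope of $I$ at a point where this envelope differs from $I$. Then
\begin{equation}\label{twomin}
\theta\mapsto I(\theta)-c_*\theta\quad\text{has two distinct global minimizers }\theta_1,\theta_2 .
\end{equation}

\noindent\emph{Step 3: the costs.} Let $\vartheta(\mu)$ be the minimizer of the strongly convex function $\theta\mapsto\int G(x,\theta)\mu(dx)-c_*\theta$. Thus $\int\partial_\theta G(x,\vartheta(\mu))\mu(dx)=c_*$. Define
\[
f(s,v):=\tfrac12\varrho(s)|v|^2-q^\top v,\qquad g(x,\mu):=G(x,\vartheta(\mu))-c_*\vartheta(\mu)+q^\top x .
\]
The map $\vartheta$ is $W_2$-Lipschitz, and
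\[
\dn{\vartheta}(\mu)(y)=-\frac{\partial_\theta G(y,\vartheta(\mu))-\partial_\theta G(0,\vartheta(\mu))}{\int\partial_\theta^2G(x,\vartheta(\mu))\,\mu(dx)} .
\]
All derivatives of $G$ of order at least two are bounded, so (H2) holds. Let $\vartheta=\vartheta(\law(\xi))$ and $\vartheta'=\vartheta(\law(\xi'))$. Since $\E\partial_\theta G(\xi',\vartheta')=\E\partial_\theta G(\xi,\vartheta)$ and $G$ is convex,
\[
\E\big[(D_xG(\xi',\vartheta')-D_xG(\xi,\vartheta))^\top(\xi'-\xi)\big]
=\E\Big[\big(DG(\xi',\vartheta')-DG(\xi,\vartheta)\big)^\top\binom{\xi'-\xi}{\vartheta'-\vartheta}\Big]\ge0 .
\]
So (H3) holds with $\lambda=\epsilon^4$ and $\gamma=0$. Suppose, for a contradiction, that $U$ is a classical solution for these costs.

\medskip\noindent\emph{Step 4: the nonlocal terms have zero mean.} Identity \eqref{verif} remains valid for $b=b_*+v$. Equation \eqref{MKV} again has Lipschitz coefficients, so for fixed $t$ its flow $m^\mu$ is Lipschitz in $\mu$. As in the proof of Theorem~\ref{thm:main}, $U(s,x,m_s^\mu)$ solves \eqref{HJB} for this flow.

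Let $\law(\xi)=\mu$, and let $v^\mu$ be the control in \eqref{MKV} with $X_t=\xi$. Put $\vartheta=\vartheta(m_T^\mu)$ and $\vartheta'=\vartheta(m_T^{\mu'})$. By \eqref{verif},
\begin{align*}
\E\big[U(t,\xi,\mu')-U(t,\xi,\mu)\big]&\le J_{t\xi}(v^\mu;m^{\mu'})-J_{t\xi}(v^\mu;m^\mu)\\
&=\int\big(G(x,\vartheta')-G(x,\vartheta)\big)m_T^\mu(dx)-c_*(\vartheta'-\vartheta)\\
&\le C|\vartheta'-\vartheta|^2\le CW_2^2(\mu,\mu').
\end{align*}
Take $\mu'=\law(\xi+\delta\,\phi(\xi))$ with $\phi$ bounded and Borel, and let $\delta\to0$ from both sides. We find that
\begin{equation}\label{zeromean}
\int D_y\dn{U}(t,x,\mu)(y)\,\mu(dx)=0
\end{equation}
for $\mu$-almost every $y$. The left side is continuous in $(\mu,y)$, and measures with full support are dense. So \eqref{zeromean} holds for all $(t,\mu,y)$. Differentiating in $y$ gives the same identity for $D_y^2\dn{U}$.

\medskip\noindent\emph{Step 5: contradiction.} For states started from $(t_0,x_0)$, put $m^v_s:=\law(X_s^v)$ and $\mathcal J(v):=J_{t_0x_0}(v;m^v)$. First let $v$ be bounded with continuous paths. By \eqref{chain}, $(s,x)\mapsto U(s,x,m^v_s)$ is $C^{1,2}$. Apply It\^o's formula along $X^v$ and use \eqref{master}. By Step 4 and Fubini's theorem, every term containing $\dn{U}$ has zero expectation. Since $\hv=(q-p)/\varrho(s)$, we obtain
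\begin{equation}\label{potential}
\mathcal J(v)=U(t_0,x_0,\delta_{x_0})+\frac12\E\int_{t_0}^T\varrho(s)\Big|v_s-\frac{q-D_xU(s,X_s^v,m_s^v)}{\varrho(s)}\Big|^2ds .
\end{equation}
Both sides are continuous for the $L^2$ norm of $v$, so \eqref{potential} holds for all controls.

The last term vanishes for the solution $X^*$ of \eqref{MKV} started from $(t_0,x_0)$. It therefore tends to zero along every minimizing sequence $v^k$ of $\mathcal J$. By Gronwall's lemma, $X_T^{v^k}\to X_T^*$ in $L^2$. Thus $\vartheta(m_T^{v^k})\to\vartheta(\law(X_T^*))$ for \emph{every} minimizing sequence.

On the other hand, $\E[q^\top X_T^v-\int_{t_0}^Tq^\top v\,ds]=q^\top x_0+\E\int_{t_0}^Tq^\top b_*\,ds$. By the definition of $\vartheta$,
\[
\mathcal J(v)=q^\top x_0+\min_\theta\Big\{\E\Big[\int_{t_0}^T\big(\tfrac12\varrho|v|^2+q^\top b_*\big)ds+G(X_T^v,\theta)\Big]-c_*\theta\Big\},
\]
and the minimum is attained at $\vartheta(m_T^v)$. Hence $\inf\mathcal J=q^\top x_0+\min_\theta(I(\theta)-c_*\theta)$.

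Fix $i\in\{1,2\}$, and let $v^k$ be a minimizing sequence for $I(\theta_i)$. By \eqref{twomin}, it is also minimizing for $\mathcal J$, and the expression in braces at $\theta_i$ exceeds its minimum by $o(1)$. Since $\partial_\theta^2G\ge c$, it follows that $\vartheta(m_T^{v^k})\to\theta_i$. So $\theta_1=\vartheta(\law(X_T^*))=\theta_2$, which contradicts \eqref{twomin}.\qed

\end{document}
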